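# Optimal Gradient Complexity of Group Distributionally Robust Learning under Group-Level Distributional Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained on several data sources should perform well on the hardest source, even after that source shifts. Konti et al. (2025) express this goal as a min–max–sup problem over model parameters, group weights and Wasserstein perturbations. They give an $O(\varepsilon^{-6})$ iteration bound for reaching an $\varepsilon$-stationary point, with all worst-case perturbations computed exactly. Nesting known accelerated methods reduces the cost to $\tilde O(\kappa\varepsilon^{-2})$ passes over the data, where $\kappa$ is a condition number. In this work, we give a deterministic method that needs $O(\sqrt\kappa\,\varepsilon^{-2})$ gradient evaluations per training sample, including those spent on perturbations. This leading term has no logarithmic factor and does not depend on the number of groups. We also prove a matching lower bound for deterministic algorithms, for every number of groups and every choice of group sizes, under a mild condition on the smoothness constants.

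## 1 Introduction

Training data often come from several environments, each observed through a finite sample and each liable to drift. Group distributionally robust optimization (Group DRO) protects the environment with the largest loss (Sagawa et al., 2020). Wasserstein DRO protects a single environment against perturbations of its data (Sinha et al., 2018).

Konti et al. (2025) combine the two by minimizing $P=\max_{g\le G}F_g$, where $F_g$ is the Wasserstein-penalized robust loss of group $g$. Their main theorem states that gradient descent with mirror ascent finds an $\varepsilon$-stationary point in

$$
O\!\left(\frac{L_f^3K^2D_{\rm KL}\hat\Delta_P}{\varepsilon^6}+\frac{L_f^3D_{\rm KL}\hat\Delta_0}{\varepsilon^4}\right)
$$

iterations. Here $L_f$ and $K$ are the smoothness and Lipschitz constants of the $F_g$, and $\hat\Delta_P,\hat\Delta_0$ are initial gaps. The constant $D_{\rm KL}$ comes from assuming that the group weights stay away from zero. Each iteration solves one maximization problem per sample, at a cost that is not counted.

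Existing methods already improve this bound. General nonconvex–concave problems have complexity $\Theta(\varepsilon^{-3})$ (Thekumparampil et al., 2019; Pan et al., 2026; Wu et al., 2026; Zhang et al., 2026). For a finite maximum, the prox-linear method evaluates each $F_g$ only $O(\varepsilon^{-2})$ times (Drusvyatskiy and Paquette, 2019). The best bound we can assemble from the literature runs the finite minimax scheme of Nesterov (2004, Section 2.3) inside a proximal point method, as in Thekumparampil et al. (2019), and evaluates each $F_g$ by accelerated ascent. The two accelerated loops each cost a factor of up to $\sqrt\kappa$, with $\kappa$ defined in (2), for a total of $\tilde O(\kappa\varepsilon^{-2})$ passes.

With one group, the problem is nonconvex–strongly concave. A single factor $\sqrt\kappa$ is then known to be sufficient (Lin et al., 2020; Zhang et al., 2026) and necessary (Li et al., 2021; Zhang et al., 2021). These upper bounds do not cover several groups, because the objective is not jointly concave in the weights and the perturbations. A perspective change of variables restores concavity (Postek and Shtern, 2021) but loses smoothness near zero weights. Related three-level problems occur in semi-infinite programming (Yao et al., 2023; Melcher et al., 2025). To our knowledge, no earlier method attains the one-group rate uniformly in $G$.

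In this work, we show that the maximization over groups costs only an additive term $O(\sqrt\kappa\log G)$ per sample. Let $\ell$ be the smoothness constant of the loss in the model parameters. For the objective and stationarity measure of Konti et al., our method uses

$$
O\!\left(\sqrt\kappa\left[\frac{\ell\hat\Delta_P}{\varepsilon^2}+\log(2G\kappa)+\log\Big(1+\frac{\ell E_0}{\varepsilon^2}\Big)\right]\right)
$$

evaluations of the loss and its gradient per sample, where $E_0$ is a computable initial gap (Theorem A.1). It needs no Lipschitz bound on the loss, no lower bound on the weights, and no exact worst-case perturbations. The leading term is optimal among deterministic algorithms whenever $L_f\ge2\ell$ (Theorem B.1).

The main idea is to let each group accelerate at its own pace. A group takes an extra ascent step only when its weight is multiplied by $1+\Theta(\kappa^{-1/2})$. Normalized weights cannot exceed one, and this limits the number of extra steps.

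Section 2 fixes the problem and the cost model, and Section 3 describes the method. Section 4 discusses the results, and Section 5 concludes. The formal statements and proofs are in the Appendix.

## 2 Problem Setup

### 2.1 Worst-Group Robust Loss

Let $\mathcal Z\subseteq\mathbb R^p$ be closed and convex with nonempty interior. The samples $\xi_1,\dots,\xi_N\in\mathcal Z$ are partitioned into groups $I_1,\dots,I_G$ of sizes $N_1,\dots,N_G$. Given a loss $\mathcal L:\mathbb R^d\times\mathcal Z\to\mathbb R$, a transport cost $c$ and a penalty $\gamma$, define

$$
F_g(\theta)=\frac1{N_g}\sum_{i\in I_g}\max_{z\in\mathcal Z}\{\mathcal L(\theta,z)-\gamma c(\xi_i,z)\},
\qquad
P(\theta)=\max_{q\in\Delta_G}\sum_gq_gF_g(\theta),
\tag{1}
$$

where $\Delta_G$ is the probability simplex. We assume $P^*=\inf P>-\infty$.

The cost is 1-strongly convex in $z$, and the loss has smoothness constants $L_{\theta\theta},L_{\theta z},L_{z\theta},L_{zz}$ in Euclidean norms (Assumptions A.1 and A.2). We write

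$$
\ell=L_{\theta\theta},\quad \beta=\sqrt{L_{\theta z}L_{z\theta}},\quad \mu=\gamma-L_{zz},\quad
L_f=\ell+\frac{\beta^2}{\mu},\quad \kappa=\frac{L_f}{\ell}+\frac{L_{zz}}{\mu}.
\tag{2}
$$

We take $\ell>0$ and $\mu>0$. The latter is also needed for the constant $L_f$ of Konti et al. to be finite.

Collect the perturbations of group $g$ in $z=(z_i)_{i\in I_g}\in Z_g=\mathcal Z^{N_g}$. Norms and gradients on $Z_g$ refer to the inner product $N_g^{-1}\sum_i\langle z_i,z_i'\rangle$. Then $F_g(\theta)=\max_{z\in Z_g}\phi_g(\theta,z)$, where $\phi_g=s_g-r_g$ and

$$
s_g(\theta,z)=\frac1{N_g}\sum_{i\in I_g}\mathcal L(\theta,z_i)-\frac{L_{zz}}2\|z\|^2,\qquad
r_g(z)=\frac\gamma{N_g}\sum_{i\in I_g}c(\xi_i,z_i)-\frac{L_{zz}}2\|z\|^2.
\tag{3}
$$

We denote the unperturbed data of the group by $\xi^g\in Z_g$.

### 2.2 Stationarity and Cost

The Moreau envelope of $P$ is $P_\lambda(\theta)=\min_x\{P(x)+\|x-\theta\|^2/(2\lambda)\}$. As in Konti et al., $\theta$ is *$\varepsilon$-stationary* if $\|\nabla P_{1/(2L_f)}(\theta)\|\le\varepsilon$, and the initial gap is $\hat\Delta_P=P_{1/(2L_f)}(\theta_0)-P^*$.

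A *query* returns $\mathcal L$, $\nabla_\theta\mathcal L$ and $\nabla_z\mathcal L$ at one point of $\mathbb R^d\times\mathcal Z$, so a pass over the data costs $N$ queries. As is usual for prox-linear methods, explicit convex subproblems that need no further access to the loss are solved exactly and are not counted.

## 3 Methodology

The method is an inexact proximal point scheme. It maintains an upper and a lower bound on the value of the current proximal problem and contracts their difference. Throughout,

$$
\tau=\frac1{4\sqrt\kappa}\le\frac14,\qquad [a,b]=\frac{a+\tau b}{1+\tau},
$$

where the bracket denotes a weighted average of two vectors or two numbers.

### 3.1 Certificates for the Proximal Problem

For a center $o\in\mathbb R^d$, let

$$
f_g(x,z)=\phi_g(x,z)+\tfrac{17\ell}2\|x-o\|^2,\qquad Q_o(x)=P(x)+\tfrac{17\ell}2\|x-o\|^2.
$$

A *state* consists of points $o,\theta,\hat x\in\mathbb R^d$, numbers $U,D$, positive weights $q\in\Delta_G$, and points $v_g,y_g\in Z_g$. It is *valid* if

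$$
f_g(\theta,z)+\tfrac\mu2\|z-v_g\|^2\le U\qquad\text{for all }g\text{ and }z\in Z_g,
\tag{U}
$$

$$
\sum_gq_gf_g(x,y_g)\ge D+8\ell\|x-\hat x\|^2\qquad\text{for all }x.
\tag{D}
$$

Its *gap* is $E=U-D$. Condition (U) involves neither $q$ nor the $y_g$. A group can therefore update these variables many times without disturbing the upper bound.

### 3.2 Group-Wise Acceleration of the Perturbations

For $x\in\mathbb R^d$ and $m\in Z_g$, define a partial linearization and a proximal ascent step:

$$
\phi_g^{x,m}(z)=s_g(x,m)+\langle\nabla_zs_g(x,m),z-m\rangle-r_g(z),
$$

$$
T_g(x,m)=\arg\max_{z\in Z_g}\Big\{\tau\phi_g^{x,m}(z)-\tfrac\mu2\|z-v_g\|^2\Big\}.
$$

The step separates over samples. For the squared Euclidean cost, it is a projection onto $\mathcal Z$. The *proposal* of group $g$ is the pair

$$
m_g=[y_g,v_g],\qquad y_g'=[y_g,T_g(\hat x,m_g)].
\tag{4}
$$

Proposals are compared with a level $\nu$ through the quadratic models

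$$
h_g(x;y)=\phi_g(\hat x,y)+\langle\nabla_\theta\phi_g(\hat x,y),x-\hat x\rangle+\tfrac{17\ell}2\|x-o\|^2-\tfrac{9\ell}2\|x-\hat x\|^2-\nu.
$$

Let $u_g$, with $0\le u_g\le1$, be the accepted fraction of the proposal of group $g$, and set

$$
H(x,u)=\sum_gq_g\Big((1-u_g)\,h_g(x;y_g)+u_g(1+\tau)\,h_g(x;y_g')\Big).
\tag{5}
$$

This function is a strongly convex quadratic in $x$ and is affine in $u$, so it has a saddle point. Eliminating $x$ leaves an explicit concave program in $G$ box-constrained variables.

**Algorithm 1: One round at a fixed center**

1. Set $E=U-D$ and $\nu=(U+D)/2$. Form the proposal (4) of every group.
2. Compute a saddle point $(x^+,u)$ of (5), and set $A=\sum_gq_g(1+\tau u_g)$.
3. If $A\ge1+\tau$, or if $u_g<1$ for all $g$, go to line 5.
4. *Promote* each group with $u_g=1$: set $q_g\leftarrow(1+\tau)q_g$ and $y_g\leftarrow y_g'$, and form its new proposal (4). Return to line 2.
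5. Set $\delta=\|x^+-\hat x\|$ and update
$$
q_g\leftarrow\frac{q_g(1+\tau u_g)}A,\qquad y_g\leftarrow\frac{(1-u_g)y_g+u_g(1+\tau)y_g'}{1+\tau u_g},
$$
$$
\hat x\leftarrow\frac{\hat x+x^+}2,\qquad D\leftarrow\nu-\frac E{2A}+2\ell\delta^2.
$$
6. If $A<1+\tau$, also update, with $m_g$ taken from the last proposal of group $g$,
$$
\theta\leftarrow[\theta,x^+],\qquad v_g\leftarrow T_g(x^+,m_g),\qquad U\leftarrow[U,\nu]+2\ell\delta^2.
$$

The weights are unnormalized between lines 2 and 5. Line 4 queries the loss only for the promoted groups.

Several ingredients are borrowed. Steps (4) and line 6 combine Nesterov's acceleration with the extragradient correction of Nemirovski (2004), a pairing that Thekumparampil et al. (2019) use for a single maximizing player. The level comes from bundle methods (Lemaréchal et al., 1995), and line 5 averages in the perspective variables. Counting steps through weight growth is a classical device; see Clarkson (1995). Our contribution is the promotion loop, which lets each group take a different number of accelerated steps, and its amortized analysis.

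### 3.3 Solution of the Nonconvex Problem

To *initialize*, set $o=\theta=\theta_0$, $q_g=1/G$ and $y_g=\xi^g$. Let $v_g$ maximize $\phi_g^{\theta_0,\xi^g}$, and let $U$ be the largest of these $G$ maxima. With $\zeta_0=G^{-1}\sum_g\nabla_\theta\phi_g(\theta_0,\xi^g)$, set

$$
\hat x=\theta_0-\frac{\zeta_0}{16\ell},\qquad D=\frac1G\sum_g\phi_g(\theta_0,\xi^g)-\frac{\|\zeta_0\|^2}{32\ell}.
$$

This takes one pass. We call the resulting gap $E_0$.

To *recenter*, set $e=\theta-o$ and $b=\frac{17\ell}2\|e\|^2$, and update simultaneously

$$
o\leftarrow\theta,\quad U\leftarrow U-b,\quad D\leftarrow D-\tfrac{33}{16}b+17\ell\langle e,\theta-\hat x\rangle,\quad \hat x\leftarrow\hat x+\tfrac{17}{16}e.
\tag{6}
$$

This takes no queries.

**Algorithm 2: Group DRO with group-wise acceleration**

1. Set $E_*=\varepsilon^2/(600\ell)$ and initialize.
2. Run rounds of Algorithm 1 until $U-D\le E_*$. Recenter.
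3. While $U-D>E_*$, run $\lceil24\sqrt\kappa\rceil$ rounds and then recenter.
4. Run rounds until $U-D\le(\ell/L_f)^2E_*$. Return $\theta$.

Appendix A analyzes this algorithm.

## 4 Discussion

The table compares leading terms when all four smoothness constants equal $L\ge\mu$, so that $\kappa\asymp L/\mu$. We write $\Delta=P(\theta_0)-P^*\ge\hat\Delta_P$. The second and third rows are our own combinations of the published methods named in Section 1.

| Method | Queries divided by $N$ |
|---|---|
| Konti et al. (2025), inner maximizations not counted | $O(\kappa^3L^3K^2D_{\rm KL}\Delta\,\varepsilon^{-6})$ |
| Prox-linear method with accelerated inner ascent | $\tilde O(\kappa^{3/2}L\Delta\,\varepsilon^{-2})$ |
| Proximal point method with two accelerated loops | $\tilde O(\kappa L\Delta\,\varepsilon^{-2})$ |
| **Algorithm 2 (Theorem A.1)** | $O(\sqrt\kappa L\Delta\,\varepsilon^{-2})$ |
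| **Every deterministic algorithm (Theorem B.1)** | $\Omega(\sqrt\kappa L\Delta\,\varepsilon^{-2})$ |

For general constants, nesting pays the product of $\sqrt{L_f/\ell}$ and $\sqrt{\gamma/\mu}$, whereas Algorithm 2 pays their sum. The gain is largest when $\gamma$ is close to $L_{zz}$, that is, when the adversary is strong. At $\gamma=L_{zz}$, the bound of Konti et al. is infinite. Corollary A.1 gives an $O(\varepsilon^{-3})$ bound there if each group has an explicit Wasserstein radius.

The results have limits. They concern a new algorithm and do not sharpen the analysis of descent–mirror-ascent itself. They count loss evaluations: up to $O(G)$ programs of the form (5) may be solved in sequence for each pass-equivalent of queries. The lower bound is for deterministic algorithms in high dimension, with $L_f\ge2\ell$. Nonconcave inner problems are not covered, and we report no experiments.

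## 5 Conclusion

We determined the deterministic query complexity of Group DRO with Wasserstein-penalized group losses when $L_f\ge2\ell$, up to a constant factor and additive logarithmic terms. To leading order, protecting the worst of $G$ groups takes no more loss evaluations per sample than protecting one. The complexity for randomized algorithms, and the number of sequential stages needed, are not settled here.

# Appendix

## A Convergence Analysis

### A.1 Preliminaries

A function $P$ is *$\ell$-weakly convex* if $P+\frac\ell2\|\cdot\|^2$ is convex. We use three standard facts; see Davis and Drusvyatskiy (2019) for the first two.

- If $\zeta\in\partial P(x)$ and $\zeta'\in\partial P(x')$, then $\langle\zeta-\zeta',x-x'\rangle\ge-\ell\|x-x'\|^2$.
- For $0<\lambda<1/\ell$, the problem defining $P_\lambda(\theta)$ has a unique minimizer $x$, and $\nabla P_\lambda(\theta)=(\theta-x)/\lambda\in\partial P(x)$.
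- The subdifferential of a finite maximum of $C^1$ functions is the convex hull of the active gradients.

**Lemma A.1 (Nearby subgradients).** *Let $P$ be $\ell$-weakly convex, $\zeta\in\partial P(\bar x)$ and $0<\lambda\le1/(2\ell)$. Then $\|\nabla P_\lambda(\theta)\|\le2\|\zeta\|+\|\theta-\bar x\|/\lambda$.*

*Proof.* Write $\zeta'=\nabla P_\lambda(\theta)=(\theta-x)/\lambda\in\partial P(x)$. Then

$$
\|\theta-\bar x-\lambda\zeta\|^2=\|x-\bar x+\lambda(\zeta'-\zeta)\|^2\ge(1-2\lambda\ell)\|x-\bar x\|^2+\lambda^2\|\zeta'-\zeta\|^2.
$$

Drop the first term on the right and apply the triangle inequality. ∎

### A.2 Properties of the Robust Loss

**Assumption A.1.** The cost $c$ is nonnegative and continuous, and $c(\xi,\cdot)$ is 1-strongly convex for each $\xi$.

**Assumption A.2.** The loss is continuously differentiable. The map $\nabla_\theta\mathcal L$ is $L_{\theta\theta}$-Lipschitz in $\theta$ and $L_{\theta z}$-Lipschitz in $z$. The map $\nabla_z\mathcal L$ is $L_{z\theta}$-Lipschitz in $\theta$ and $L_{zz}$-Lipschitz in $z$.

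**Lemma A.2 (Structure of a group).** *Under these assumptions, with $\mu>0$:*

1. *$\phi_g(\cdot,z)$ has an $\ell$-Lipschitz gradient;*
2. *$s_g(x,\cdot)$ is concave and has a $2L_{zz}$-Lipschitz gradient;*
3. *$\nabla_zs_g(\cdot,z)$ is $\beta$-Lipschitz;*
4. *$r_g$ is continuous and $\mu$-strongly convex.*

*Proof.* Items 1, 2 and 4 follow from (3). For item 3, integration along a segment in either variable gives

$$
|\mathcal L(x,z)-\mathcal L(x',z)-\mathcal L(x,z')+\mathcal L(x',z')|\le\min\{L_{\theta z},L_{z\theta}\}\,\|x-x'\|\,\|z-z'\|.
$$

Letting $z'\to z$ shows that $\nabla_z\mathcal L(\cdot,z)$ is $\beta$-Lipschitz for interior $z$, and hence for all $z$ by continuity. Item 3 follows by averaging the squared bounds over the group. ∎

The rest of the analysis uses only these four properties. They imply that $P$ is $\ell$-weakly convex, that $f_g(\cdot,z)$ and $Q_o$ are $16\ell$-strongly convex, and that $\phi_g(x,\cdot)$ and $\phi_g^{x,m}$ are $\mu$-strongly concave. They also give

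$$
\phi_g^{x,m}(z)-L_{zz}\|z-m\|^2\le\phi_g(x,z)\le\phi_g^{x,m}(z),
\tag{7}
$$

$$
4\ell\|x-\hat x\|^2\le f_g(x,y)-\nu-h_g(x;y)\le5\ell\|x-\hat x\|^2.
\tag{8}
$$

The next lemma holds for an arbitrary $y_g$, so it applies after any number of promotions.

**Lemma A.3 (One accelerated step).** *Let $y_g,v_g\in Z_g$, let $(m_g,y_g')$ be given by (4), and let $v_g^+=T_g(x,m_g)$ for some $x\in\mathbb R^d$. Then, for all $z\in Z_g$,*

$$
\tau f_g(x,z)+\tfrac{(1+\tau)\mu}2\|z-v_g^+\|^2\le\tfrac\mu2\|z-v_g\|^2+(1+\tau)f_g(x,y_g')-f_g(x,y_g)+\tfrac\ell{32}\|x-\hat x\|^2.
$$

*Proof.* We drop the index $g$. The proximal term contributes equally to both sides, so we may replace $f$ by $\phi$. Put $\hat v=T(\hat x,m)$ and

$$
J(z)=\tau\phi^{x,m}(z)-\tfrac\mu2\|z-v\|^2.
$$

The function $J$ is $(1+\tau)\mu$-strongly concave with maximizer $v^+$. By (7),

$$
\tau\phi(x,z)-\tfrac\mu2\|z-v\|^2+\tfrac{(1+\tau)\mu}2\|z-v^+\|^2\le J(v^+).
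$$

The point $\hat v$ maximizes $J-\langle\eta,\cdot\rangle$, where $\eta=\tau(\nabla_zs(x,m)-\nabla_zs(\hat x,m))$. Since $\tau^2\beta^2\le\ell\mu/16$,

$$
J(v^+)-J(\hat v)\le\langle\eta,v^+-\hat v\rangle-\tfrac\mu2\|v^+-\hat v\|^2\le\frac{\|\eta\|^2}{2\mu}\le\tfrac\ell{32}\|x-\hat x\|^2.
$$

Finally, $y'-m=\frac\tau{1+\tau}(\hat v-v)$ and $\tau^2L_{zz}\le\mu/2$. By (7) and concavity,

$$
(1+\tau)\phi(x,y')\ge\phi^{x,m}(y)+\tau\phi^{x,m}(\hat v)-\tau^2L_{zz}\|\hat v-v\|^2\ge\phi(x,y)+J(\hat v).
$$

Combining the three inequalities proves the claim. ∎

### A.3 Convergence Analysis for Group-Wise Acceleration

**Lemma A.4 (Certificates).** *In a valid state, the minimizer $\bar o$ of $Q_o$ satisfies*

$$
D\le Q_o(\bar o)\le Q_o(\theta)\le U,\qquad 8\ell\|\theta-\bar o\|^2\le E,\qquad 8\ell\|\theta-\hat x\|^2\le E.
$$

*The initial state is valid. With $\Gamma_0=P(\theta_0)-\min_g\phi_g(\theta_0,\xi^g)$, its gap satisfies $E_0\le9\kappa\Gamma_0+\|\zeta_0\|^2/(32\ell)$.*

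*Proof.* Condition (U) gives $Q_o(\theta)\le U$, and (D) gives $Q_o(x)\ge D+8\ell\|x-\hat x\|^2$ for all $x$. Together with strong convexity of $Q_o$, these imply the displayed inequalities.

Initially, (U) follows from (7) and strong concavity of $\phi_g^{\theta_0,\xi^g}$. Condition (D) follows from strong convexity of $\sum_gq_gf_g(\cdot,\xi^g)$ at $\theta_0$, by completing the square.

To bound $E_0$, let $e_g=\phi_g^{\theta_0,\xi^g}(v_g)-\phi_g(\theta_0,\xi^g)$. Strong concavity gives $e_g\ge\frac\mu2\|v_g-\xi^g\|^2$. Applying (7) at $\xi^g+t(v_g-\xi^g)$, with $t=1/(4\kappa)$, yields

$$
\Gamma_0\ge te_g-2\kappa t^2e_g=e_g/(8\kappa).
$$

Thus $U\le P(\theta_0)+8\kappa\Gamma_0$, while $D\ge P(\theta_0)-\Gamma_0-\|\zeta_0\|^2/(32\ell)$. ∎

If the loss is $K$-Lipschitz in $\theta$, then $\|\zeta_0\|\le K$. So $K$ enters our bound only inside an additive logarithm.

**Lemma A.5 (Contraction).** *Started from a valid state with gap $E$, Algorithm 1 terminates in a valid state with gap at most $\big(1-\frac1{10\sqrt\kappa}\big)E$.*

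*Proof.* Each execution of line 4 multiplies at least one positive weight by $1+\tau$, decreases none, and leaves $\sum_gq_g\le A<1+\tau$. Hence the loop terminates, and at termination

$$
1\le A<(1+\tau)^2.
\tag{9}
$$

Below, a superscript $+$ marks the final state, and unmarked variables take their values just before line 5.

**(i) The saddle value is at least $-E/2$.** At the first execution of line 2, (D) and (8) give $H(x,0)\ge D-\nu=-E/2$ for all $x$. After line 4, reset the promoted coordinates of $u$ to zero and call the result $u'$. The new function $H(\cdot,u')$ equals the old function $H(\cdot,u)$, so the saddle value never decreases.

Since $H(\cdot,u)$ has Hessian $8\ell A\,I$, at termination

$$
H(x,u)\ge-E/2+4\ell A\|x-x^+\|^2\qquad\text{for all }x.
$$

**(ii) Condition (D).** By concavity of $f_g(x,\cdot)$, the left inequality of (8), and (i),

$$
\begin{aligned}
\sum_gq_g^+f_g(x,y_g^+)&\ge\nu+\frac{H(x,u)}A+4\ell\|x-\hat x\|^2\\
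&\ge\nu-\frac E{2A}+4\ell\|x-x^+\|^2+4\ell\|x-\hat x\|^2\\
&=D^++8\ell\|x-\hat x^+\|^2.
\end{aligned}
$$

The last step is the parallelogram identity.

**(iii) Condition (U).** If $A\ge1+\tau$, no variable in (U) changes. Otherwise $u_g<1$ for every $g$. As $u$ maximizes $H(x^+,\cdot)$ and $q_g>0$, we have $(1+\tau)h_g(x^+;y_g')\le h_g(x^+;y_g)$. By (8),

$$
(1+\tau)f_g(x^+,y_g')-f_g(x^+,y_g)\le\tau\nu+(1+5\tau)\ell\delta^2.
$$

Convexity of $f_g(\cdot,z)$, Lemma A.3 at $x^+$, and the old condition (U) now give

$$
\begin{aligned}
(1+\tau)\Big(f_g(\theta^+,z)+\tfrac\mu2\|z-v_g^+\|^2\Big)
&\le f_g(\theta,z)+\tfrac\mu2\|z-v_g\|^2+\tau\nu+\big(\tfrac{33}{32}+5\tau\big)\ell\delta^2\\
&\le U+\tau\nu+2(1+\tau)\ell\delta^2\\
&=(1+\tau)U^+.
\end{aligned}
$$

The second step uses $\tau\le1/4$.

**(iv) The gap.** If $A\ge1+\tau$, then $E^+\le\frac E2(1+\frac1A)$. Otherwise the terms $2\ell\delta^2$ cancel, and $E^+=\frac E2(\frac1{1+\tau}+\frac1A)$ with $A\ge1$. In both cases,

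$$
E^+\le\Big(1-\frac\tau{2(1+\tau)}\Big)E\le\Big(1-\frac1{10\sqrt\kappa}\Big)E.\qquad∎
$$

**Lemma A.6 (Amortized cost).** *In the first $T$ rounds of Algorithm 2, each group makes at most $8T+10\sqrt\kappa\ln G$ queries per sample.*

*Proof.* Suppose group $g$ is promoted $n_t$ times in round $t$. It is evaluated once at $(\hat x,y_g)$ and at most once at $(x^+,m_g)$. Each of its $1+n_t$ proposals needs evaluations at $(\hat x,m_g)$ and $(\hat x,y_g')$. The round therefore costs at most $4+2n_t$ queries per sample.

By (9), the round multiplies $q_g$ by at least $(1+\tau)^{n_t-2}$. Recentering leaves $q_g$ unchanged. The weight starts at $1/G$ and ends at most at 1, so

$$
\sum_{t=1}^Tn_t\le2T+\frac{\ln G}{\ln(1+\tau)}\le2T+5\sqrt\kappa\ln G.\qquad∎
$$

**Lemma A.7 (Recentering).** *Applied to a valid state with center $o$ and gap $E$, the update (6) produces a valid state whose upper bound $U'$ and gap $E'$ satisfy*

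$$
3U'+E'\le3\min Q_o+5E.
$$

*Proof.* Moving the center adds $-b-17\ell\langle e,x-\theta\rangle$ to every $f_g(x,z)$. At $x=\theta$, this gives (U). Condition (D) follows from

$$
8\ell\|x-\hat x\|^2-17\ell\langle e,x-\hat x\rangle=8\ell\big\|x-\hat x-\tfrac{17}{16}e\big\|^2-\tfrac{17}{16}b.
$$

By Young's inequality and Lemma A.4,

$$
E'=E+\tfrac{17}{16}b-17\ell\langle e,\theta-\hat x\rangle\le E+\tfrac{17}8b+8\ell\|\theta-\hat x\|^2\le2E+3b.
$$

Hence $3U'+E'\le3U+2E$. Finally, $U=D+E\le\min Q_o+E$. ∎

**Theorem A.1 (Convergence of group-wise acceleration).** *Let Assumptions A.1 and A.2 hold, with $\gamma>L_{zz}$ and $P^*>-\infty$. For every $\varepsilon>0$, Algorithm 2 returns a point $\theta$ such that*

$$
\|\nabla P_\lambda(\theta)\|\le\varepsilon\qquad\text{whenever}\quad\frac1{2L_f}\le\lambda\le\frac1{2\ell}.
$$

*In particular, $\theta$ is $\varepsilon$-stationary. The number of queries made for each training sample is*

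$$
O\!\left(\sqrt\kappa\left[\frac{\ell\hat\Delta_P}{\varepsilon^2}+\log(2G\kappa)+\log\Big(1+\frac{\ell E_0}{\varepsilon^2}\Big)\right]\right),
$$

*with an absolute implied constant.*

*Proof.* All states between rounds are valid, by Lemmas A.4, A.5 and A.7.

**(i) Cost.** By Lemma A.5, line 2 takes $O(1+\sqrt\kappa\log(1+E_0/E_*))$ rounds, and line 4 takes $O(1+\sqrt\kappa\log\kappa)$ rounds.

For line 3, let $U_j$ and $E_j$ be the upper bound and the gap after the $j$-th recentering, $j\ge1$. Put

$$
V_j=3(U_j-P^*)+E_j\ge0.
$$

Since $\ell\le L_f$ and $P\ge P^*$, we have $\min Q_{\theta_0}-P^*\le\frac{17}2\hat\Delta_P$. Lemma A.7 therefore gives $V_1\le26\hat\Delta_P+5E_*$.

In the iteration of line 3 that follows the $j$-th recentering, $\min Q_o\le U_j$, and the rounds reduce the gap to at most $\exp(-2.4)E_j\le E_j/10$. By Lemma A.7,

$$
V_{j+1}\le3(U_j-P^*)+E_j/2=V_j-E_j/2<V_j-E_*/2.
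$$

So line 3 has at most $52\hat\Delta_P/E_*+10$ iterations, each of $O(\sqrt\kappa)$ rounds. Lemma A.6 converts the number of rounds into the stated number of queries.

**(ii) Stationarity.** When line 3 ends, $\theta=o$ and $E\le E_*$. Let $\bar o$ minimize $Q_o$, so that $\zeta=17\ell(o-\bar o)\in\partial P(\bar o)$. By Lemma A.4,

$$
\|\zeta\|^2\le289\,\ell E_*/8\le\varepsilon^2/16.
$$

Line 4 keeps the center fixed. By Lemma A.4 again, its output satisfies $\|\theta-\bar o\|^2\le\varepsilon^2/(4800L_f^2)$. Lemma A.1 gives

$$
\|\nabla P_\lambda(\theta)\|\le\varepsilon/2+2L_f\|\theta-\bar o\|\le\varepsilon.\qquad∎
$$

### A.4 Explicit Wasserstein Radii

Let $\hat{\mathbb P}_g$ be the empirical distribution of group $g$, and let $W_c$ denote the optimal transport cost. For radii $0<\rho_g\le\rho$, define

$$
P^{\rm rad}(\theta)=\max_g\ \sup_{\mathbb P:\,W_c(\hat{\mathbb P}_g,\mathbb P)\le\rho_g}\Big\{\mathbb E_{\mathbb P}\,\mathcal L(\theta,\cdot)-\gamma W_c(\hat{\mathbb P}_g,\mathbb P)\Big\}.
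$$

The next result allows every $\gamma\ge L_{zz}$. When the loss is concave in the data, it also allows $\gamma=0$, which is the unrelaxed problem of Konti et al.

**Corollary A.1.** *Let Assumptions A.1 and A.2 hold with $c(\xi,\xi)=0$. Let $\gamma\ge0$ be such that $\mathcal L(\theta,\cdot)-\frac\gamma2\|\cdot\|^2$ is concave for all $\theta$, and let $\Delta=P^{\rm rad}(\theta_0)-\inf P^{\rm rad}<\infty$. Then a point with $\|\nabla P^{\rm rad}_{1/(2\ell)}(\theta)\|\le\varepsilon$ can be found with*

$$
O\!\left(\Big(1+\frac{\sqrt{\rho(\ell L_{zz}+\beta^2)}}\varepsilon\Big)\Big(\frac{\ell\Delta}{\varepsilon^2}+\iota\Big)\right)
$$

*queries per sample. Here $\iota$ collects the logarithms of Theorem A.1, and is $O(\log(1/\varepsilon))$ as $\varepsilon\to0$ on a fixed instance.*

*Proof.* Optimal couplings exist. So the supremum for group $g$ equals the supremum of $\mathbb E[\mathcal L(\theta,z)-\gamma c(\xi_i,z)]$ over laws of $(i,z)$ with $i$ uniform on $I_g$ and $\mathbb E\,c(\xi_i,z)\le\rho_g$.

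Strong convexity gives $c(\xi,z)\ge\frac12\|z-\xi\|^2$, so the conditional means of $z$ given $i$ exist. By Jensen's inequality, passing to these means neither lowers the objective nor raises the cost. The supremum is therefore the maximum of $\phi_g(\theta,\cdot)$ over the compact convex set

$$
Z_g=\Big\{z\in\mathcal Z^{N_g}:\ N_g^{-1}\textstyle\sum_ic(\xi_i,z_i)\le\rho_g\Big\}.
$$

Use this set in the algorithm. Replace $L_{zz}$ by $\min\{\gamma,L_{zz}\}$ in (3), and add $\frac\mu2\|z-\xi^g\|^2$ to $r_g$, where now $\mu=\varepsilon^2/(16\ell\rho)$. The four properties of Lemma A.2 hold, and

$$
\kappa=1+16\rho(\ell L_{zz}+\beta^2)/\varepsilon^2.
$$

The resulting objective $\tilde P$ satisfies $0\le P^{\rm rad}-\tilde P\le\mu\rho$.

Let $x$ and $\tilde x$ be the proximal points of $\theta$ for the two objectives, with parameter $1/(2\ell)$. Adding their strong convexity inequalities gives $\ell\|x-\tilde x\|^2\le\mu\rho$. The two envelope gradients thus differ by at most $2\sqrt{\ell\mu\rho}=\varepsilon/2$.

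Apply Theorem A.1 to $\tilde P$ with accuracy $\varepsilon/2$. Its initial gap is at most $\Delta+\mu\rho$, and Lemma A.4 bounds $E_0$ by a polynomial in $1/\varepsilon$. ∎

## B Lower Bound Analysis

The construction uses gated chains and adversarial rotations (Carmon et al., 2020, 2021), chains in the maximization variable (Li et al., 2021; Zhang et al., 2021), and the device of giving each link to the half of the components queried last (Woodworth and Srebro, 2016). We adapt them to a maximum over arbitrary groups and to a single Lipschitz loss shared by all samples. Symbols introduced below are local to this appendix, and all implied constants are absolute.

### B.1 Preliminaries

For $x=(x_0,\dots,x_n)$ with $n\ge1$, put $\tilde x_0=x_0$, $\tilde x_n=x_n$, and $\tilde x_k=\sqrt n\,x_k$ for $0<k<n$. Define

$$
d_k(x)=\sqrt n\,(\tilde x_k-\tilde x_{k-1}),\qquad\mathcal E(x)=\sum_{k=1}^nd_k(x)^2.
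$$

Let $e$ be the vector with $\tilde e_k=1$ for all $k$. Then $d_k(e)=0$ and $\|e\|^2\le3$. The Cauchy–Schwarz inequality gives

$$
\mathcal E(x)\le4n^2\|x\|^2,\qquad(\tilde x_k-x_0)^2\le\mathcal E(x),\qquad\|x-x_0e\|^2\le2\mathcal E(x).
\tag{10}
$$

With the endpoints fixed, the minimum of $\mathcal E$ is $(x_n-x_0)^2$.

The parameter $\theta$ has $S$ blocks $u_1,\dots,u_S\in\mathbb R^{n+1}$, together with padding coordinates. Write $a_j=u_{j,0}$, $b_j=u_{j,n}$ and $b_0=1$. Fix three smooth functions on $\mathbb R$:

- $\psi$ is nondecreasing, with $\psi(t)=0$ for $t\le0$ and $\psi(t)=1$ for $t\ge1/2$;
- $\chi$ is nonnegative and nondecreasing, with $\chi'(t)=1$ for $|t|\le1$ and $\chi'(t)=0$ for $|t|\ge2$;
- $\omega$ is nonincreasing, with $\omega(t)=0$ for $t\ge0$ and $\omega'(t)=-1$ for $t\le-1$.

Set

$$
\Phi(\theta)=\sum_{j=1}^S\big(\omega(a_j)-\psi(b_{j-1})\chi(a_j)\big).
$$

Then $\Phi(0)\le0$, $\Phi\ge-O(S)$, $\|\nabla\Phi(0)\|=1$, $\|\nabla\Phi\|=O(\sqrt S)$ and $\|\nabla^2\Phi\|=O(1)$. Every partial derivative is nonpositive, and it vanishes when its coordinate exceeds 2. Moreover,

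$$
b_{j-1}\ge\tfrac12\ \text{ and }\ a_j\le1\quad\Longrightarrow\quad\partial_{a_j}\Phi\le-1.
\tag{11}
$$

### B.2 Properties of the Hard Instances

Consider bits $\sigma_{ijk}\in\{0,1\}$ for $1\le i\le N$, $1\le j\le S$ and $1\le k\le n$. We call them *admissible* if $\sum_i\sigma_{ijk}\ge N/2$ for every $(j,k)$. Define

$$
\pi_i(\theta)=\frac12\sum_{j,k}\sigma_{ijk}\,d_k(u_j)^2,\qquad P^{\rm ch}=\Phi+\max_g\frac1{N_g}\sum_{i\in I_g}\pi_i.
$$

**Lemma B.1 (No early stationary points).** *For admissible bits and $\zeta\in\partial P^{\rm ch}(\theta)$, we have $\langle\zeta,\theta\rangle\ge-5\sqrt S\|\zeta\|$. If $\|\zeta\|\le1/18$, then $b_S\ge1/2$.*

*Proof.* Write $\zeta=\nabla\Phi(\theta)+\nabla\pi(\theta)$, where the quadratic form $\pi$ is a convex combination of the group averages active at $\theta$. With $\Sigma=\sum_j\mathcal E(u_j)$,

$$
\pi(\theta)\ge\frac1N\sum_i\pi_i(\theta)\ge\Sigma/4.
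$$

Each block of $\nabla\pi$ is orthogonal to $e$. So the inner product of the $j$-th block of $\zeta$ with $e$ is $\partial_{a_j}\Phi+\partial_{b_j}\Phi$. Both terms are nonpositive, which gives $\|\nabla\Phi\|\le\sqrt3\|\zeta\|$, and hence $\|\nabla\pi\|\le3\|\zeta\|$.

The vector $\nabla\Phi$ has at most $2S$ nonzero entries. Therefore

$$
\langle\zeta,\theta\rangle=\langle\nabla\Phi,\theta\rangle+2\pi(\theta)\ge-2\|\nabla\Phi\|_1\ge-2\sqrt{6S}\,\|\zeta\|,
$$

which proves the first claim.

Next, let $\theta'$ have blocks $u_j-a_je$ and zero padding. By (10),

$$
\Sigma/2\le2\pi(\theta)=\langle\nabla\pi(\theta),\theta'\rangle\le3\|\zeta\|\sqrt{2\Sigma}.
$$

Thus $|a_j-b_j|\le\sqrt\Sigma\le9\|\zeta\|$. If $\|\zeta\|\le1/18$, then $|a_j-b_j|\le1/2$ and $\|\nabla\Phi\|<1$. By (11), $b_{j-1}\ge1/2$ then forces $a_j>1$, and so $b_j\ge1/2$. Induction from $b_0=1$ finishes the proof. ∎

We now write each $\pi_i$ as a maximum over a perturbation $w$. Fix $\ell,\beta,L_{zz},\mu>0$ with $\beta^2\ge\ell\mu$, and put $\gamma=L_{zz}+\mu$. Then $\kappa=\gamma/\mu+\beta^2/(\ell\mu)$, and the construction depends on which term dominates.

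**Case I: $\gamma\le100\beta^2/\ell$.** Take $n=\lfloor\beta/\sqrt{\ell\mu}\rfloor=\Theta(\sqrt\kappa)$ and $\mu'=\min\{2\mu,\gamma\}$. The vector $w$ has coordinates $w_{jk}$, and

$$
B_i(\theta,w)=\sum_{j,k}\Big(\sigma_{ijk}\,w_{jk}\,d_k(u_j)-\tfrac12w_{jk}^2\Big).
$$

**Case II: $\gamma>100\beta^2/\ell$.** Take $n=1$, $m=\lfloor\sqrt{\gamma/\mu}/10\rfloor=\Theta(\sqrt\kappa)$ and $\mu'=10\mu$. The vector $w$ has a block $w^{ij}\in\mathbb R^{m+1}$ for every $(i,j)$. With $\mathcal E$ taken for chains of length $m$,

$$
B_i(\theta,w)=\sum_j\Big(\tfrac14\sigma_{ij1}(w^{ij}_m-b_j)^2-(w^{ij}_0-a_j)^2-\mathcal E(w^{ij})\Big).
$$

In both cases $w$ also has padding coordinates. For every coordinate of $w$ absent from the formula for $B_i$, we subtract half its square from $B_i$.

**Lemma B.2 (Realizing the penalties).** *In both cases, $\max_wB_i(\theta,w)=\pi_i(\theta)$, and the maximizer has norm $O(n\|\theta\|)$. Moreover, $\|\nabla^2_{\theta\theta}B_i\|=O(1)$, $\|\nabla^2_{\theta w}B_i\|=O(n)$, and*

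$$
\min\{2\mu,\gamma\}\,I\preceq-\mu'\nabla^2_{ww}B_i\preceq\gamma I.
\tag{12}
$$

*Proof.* Case I follows directly from (10).

In Case II, fix one block and put $w_m=a_j+t$. Optimizing the other coordinates of the block leaves $\frac14\sigma_{ij1}(t+a_j-b_j)^2-\frac12t^2$, whose maximum is $\frac12\sigma_{ij1}(a_j-b_j)^2$.

For the curvature, let $Y=w_0^2+\mathcal E(w)$. By (10), $\tilde w_k^2\le2Y$ for all $k$, so $\|w\|^2\le5Y$. Hence

$$
\tfrac1{10}\|w\|^2\le\tfrac12Y\le Y-\tfrac14\sigma_{ij1}w_m^2\le5m^2\|w\|^2.
$$

The eigenvalues of $-\nabla^2_{ww}B_i$ therefore lie between $1/5$ and $10m^2$, which gives (12). The other Hessian blocks have norm $O(1)$ by inspection. Together these bounds control the maximizer. ∎

We next make these functions Lipschitz and join them into one loss. Fix a smooth cutoff $\vartheta$ with $0\le\vartheta\le1$, $\vartheta(t)=1$ for $t\le1$, and $\vartheta(t)=0$ for $t\ge2$.

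Put $R=10\sqrt S$. Choose $R_w=O(nR)$ to exceed the norms of all maximizers in Lemma B.2 for $\|\theta\|\le3R$, and put $R'=\max\{3R,nR_w\}$. For $\|w\|\le R_w$, define

$$
\bar B_i(\theta,w)=B_i(0,w)+\vartheta(\|\theta\|/R')\big(B_i(\theta,w)-B_i(0,w)\big).
$$

The difference in parentheses is affine in $w$. For $\|\theta\|\le2R'$, its value is $O(R'^2)$, its $\theta$-gradient is $O(R')$, and its $w$-gradient is $O(nR')$. By the product rule, $\bar B_i$ satisfies all the Hessian bounds of Lemma B.2.

Choose an absolute constant $C_1\ge1$ and $K_0=O(n^2\sqrt S)$ such that every $\Phi+\bar B_i$ is $C_1$-smooth and $K_0$-Lipschitz in $\theta$. Let $W(0)=0$ and

$$
W'(r)=\min\{4C_1(r-R)_+,\ K_0+1\}.
$$

The data space consists of the points $z=(t,w)$ with $t\in\mathbb R$ and $\|w\|\le R_w$. For a spacing $\Lambda$, take $\xi_i=(5i\Lambda,0)$ and

$$
\bar{\mathcal L}(\theta,z)=\Phi(\theta)+W(\|\theta\|)+\sum_{i=1}^N\vartheta(|t/\Lambda-5i|)\Big(\bar B_i(\theta,w)+\frac\gamma{2\mu'}\|w\|^2\Big).
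\tag{13}
$$

The cutoffs in this sum have disjoint supports. Let $\bar P$ be the objective (1) for this loss, with cost $\frac12\|z-\xi\|^2$ and penalty $\gamma/\mu'$.

**Lemma B.3 (A single Lipschitz loss).** *For a sufficiently large $\Lambda$, independent of the bits, $\bar{\mathcal L}$ has smoothness constants $O(1)$ in $\theta\theta$, $O(n)$ in the mixed blocks, and $L_{zz}/\mu'$ in $zz$. It is $O(n^2\sqrt S)$-Lipschitz in $\theta$.*

*For admissible bits, $\bar P(0)-\inf\bar P=O(S)$, and $b_S\ge1/2$ at every point where $\bar P$ has a subgradient of norm at most $1/72$.*

*Proof.* **(i) Constants.** The functions in parentheses in (13) and their first derivatives are uniformly bounded. So all second derivatives involving $t$ tend to zero uniformly as $\Lambda\to\infty$. By (12), the $ww$ block has norm at most

$$
\frac{\gamma-\min\{2\mu,\gamma\}}{\mu'}<\frac{L_{zz}}{\mu'}.
$$

The function $W(\|\cdot\|)$ is $4C_1$-smooth and $(K_0+1)$-Lipschitz. This proves the claimed constants.

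**(ii) Robust losses.** By (i), the penalized loss of sample $i$ is concave in $z$. For $|t-5i\Lambda|\le\Lambda$, it equals

$$
\Phi(\theta)+W(\|\theta\|)+\bar B_i(\theta,w)-\frac\gamma{2\mu'}(t-5i\Lambda)^2.
$$

A local maximum of a concave function is global. Hence the robust loss of sample $i$ is $W(\|\theta\|)+\bar F_i(\theta)$, where

$$
\bar F_i=\Phi+\max_{\|w\|\le R_w}\bar B_i(\cdot,w).
$$

The function $\bar F_i$ is $C^1$ by Danskin's theorem. It is $C_1$-weakly convex and $K_0$-Lipschitz, and it equals $\Phi+\pi_i$ for $\|\theta\|\le3R$.

**(iii) Points with $r=\|\theta\|\ge2R$.** Since $\|\nabla\bar F_i(0)\|=1$, the radial derivative of $\bar F_i$ is at least $-\min\{K_0,1+C_1r\}$. Also $W'(r)\ge\min\{K_0+1,2C_1r\}$, and $C_1r\ge20$. Every robust loss therefore has radial derivative at least 1, and every subgradient of $\bar P$ has norm at least 1.

It follows that $\bar P$ attains its infimum on $\|\theta\|\le2R$. On that ball, $\bar P\ge\Phi\ge-O(S)$, and $\bar P(0)\le0$. This bounds the gap.

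**(iv) Points with $r\le2R$.** Each $\bar\zeta\in\partial\bar P(\theta)$ is the sum of some $\zeta\in\partial P^{\rm ch}(\theta)$ and the gradient of $W(\|\cdot\|)$. If $r\le R$, then $\bar\zeta=\zeta$. If $r>R$, the first claim of Lemma B.1 gives $\|\bar\zeta\|\ge W'(r)-\frac12\|\zeta\|$, while $\|\zeta\|\le\|\bar\zeta\|+W'(r)$. In either case $\|\zeta\|\le4\|\bar\zeta\|$, and the second claim of Lemma B.1 applies. ∎

### B.3 Lower Bound for Deterministic Algorithms

Lemma B.3 remains true after orthogonal changes of coordinates in $\theta$ and in $w$. These changes preserve the data space, the samples and the cost. An algorithm is given everything except the loss, which it accesses through queries.

**Lemma B.4 (Resisting oracle).** *Let $M=\lceil SnN/2\rceil$ in Case I and $M=\lceil SmN/2\rceil$ in Case II, and give $\theta$ and $w$ each $M+1$ padding coordinates. For every deterministic algorithm making fewer than $M$ queries, there are admissible bits and orthogonal changes of coordinates for which its output has $b_S=0$.*

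*Proof.* The adversary *reveals* a coordinate by choosing its unit direction orthogonal to all directions already chosen and to all queries so far, including the current one. The padding leaves room for these choices. Consequently, every query is zero in all non-padding coordinates that were hidden when it was made. Initially only $a_1$ is revealed.

Assign each query to the sample $i$ whose cutoff in (13) has $t$ in its support, or to sample 1 if there is none. The answer is determined by the query and by the values and gradients of $\Phi$ and $B_i+\frac12\|w\|^2$ at $(\theta,w)$ and $(0,w)$. Neither function depends on the padding. Each is a sum of terms that vanish, with their gradients, when all their coordinates are zero. The only exception is the first term of $\Phi$, which involves only $a_1$.

It thus suffices to arrange that the nonvanishing terms use only bits already fixed and have gradients along revealed directions. All answers are then consistent with the final instance.

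**Case I.** There is one phase for each $(j,k)$, in lexicographic order. At the start of phase $(j,k)$, the coordinates of $\theta$ up to $u_{j,k-1}$ are revealed. For earlier links, the $w$-coordinates are revealed and the bits are fixed. The only term that can expose a hidden direction or bit is $\sigma_{ijk}w_{jk}d_k(u_j)$, and its gradient points along $w_{jk}$.

For each of the first $\lfloor N/2\rfloor$ queries of the phase, set $\sigma_{ijk}=0$ for the assigned sample. At the next query, set the remaining bits of this link to 1. Reveal $w_{jk}$ and $u_{j,k}$, and also $a_{j+1}$ if $k=n$ and $j<S$. Then answer the query and end the phase. The bits are admissible, and each of the $Sn$ phases takes more than $N/2$ queries.

**Case II.** There is one phase of $\lceil Nm/2\rceil$ queries for each $j$. At its start, $a_j$ and all coordinates with an earlier index $j'$ are revealed, and the earlier bits are fixed.

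Consider the $r$-th query assigned to sample $i$ in this phase.

- If $r\le m+1$, the query has $w^{ij}_{r-1}=\dots=w^{ij}_m=b_j=0$. The term containing $\sigma_{ij1}$ vanishes with its gradient, and it suffices to reveal $w^{ij}_{r-1}$.
- If $r\ge m+2$, set $\sigma_{ij1}=0$. Then $B_i$ does not involve $b_j$.

At most $\lceil Nm/2\rceil/(m+2)\le N/2$ bits are set to zero. At the end of the phase, set the others to 1. Reveal $b_j$, the rest of the blocks $w^{ij}$, and $a_{j+1}$ if $j<S$.

In both cases the algorithm stops before the last phase ends, so $b_S$ is still hidden. Set all undetermined bits to 1, and choose the remaining directions orthogonal to the output as well. ∎

**Theorem B.1 (Optimality).** *There is an absolute constant $c_0>0$ with the following property. Fix any group sizes $N_1,\dots,N_G$, any $\ell,\beta,L_{zz},\mu>0$ with $L_f\ge2\ell$, and any $\Delta,\varepsilon>0$ with $\varepsilon^2\le c_0\ell\Delta$. For every deterministic algorithm making fewer than*

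$$
c_0\,N\sqrt\kappa\,\frac{\ell\Delta}{\varepsilon^2}
$$

*queries, there is an instance of (1) on which its output has $\|\nabla P_\lambda(\theta)\|>\varepsilon$ for all $0<\lambda\le1/(2\ell)$.*

*The instance has cost $\frac12\|z-\xi\|^2$, satisfies Assumptions A.1 and A.2 with the given constants, and has $P(0)-P^*\le\Delta$. Its loss is $O(\kappa\sqrt{\ell\Delta})$-Lipschitz in $\theta$.*

*Proof.* The condition $L_f\ge2\ell$ is $\beta^2\ge\ell\mu$, so the construction applies. For a large absolute constant $C_2$, put $V=72^2C_2\varepsilon^2/\ell$ and

$$
\mathcal L(\theta,z)=V\,\bar{\mathcal L}\Big(\sqrt{\tfrac{\ell}{C_2V}}\;\theta,\ \sqrt{\tfrac{\mu'}V}\;z\Big).
$$

Rescale the data space and the samples accordingly. With penalty $\gamma$, the objective is $P(\theta)=V\bar P\big(\sqrt{\ell/(C_2V)}\,\theta\big)$.

By Lemma B.3, the smoothness constants of $\mathcal L$ are $O(\ell/C_2)$, $O(n\sqrt{\ell\mu'/C_2})$ and $L_{zz}$. Since $\mu'\le10\mu$ and $n\sqrt{\ell\mu}\le\beta$, the first two are at most $\ell$ and $\beta$ for large $C_2$.

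The gap is $O(VS)$. For small $c_0$, we can therefore choose an integer $S=\Theta(\ell\Delta/\varepsilon^2)$, $S\ge1$, that makes it at most $\Delta$. Subgradients are multiplied by $\sqrt{V\ell/C_2}=72\varepsilon$, so the Lipschitz constant is $O(\varepsilon n^2\sqrt S)=O(\kappa\sqrt{\ell\Delta})$.

In Lemma B.4, $M=\Omega(NS\sqrt\kappa)$. For small $c_0$, that lemma gives an instance on which the output has $b_S=0$.

Suppose its envelope gradient had norm at most $\varepsilon$. Its proximal point would lie within distance $\varepsilon/(2\ell)$ and would have a subgradient of norm at most $\varepsilon$. In the coordinates of $\bar P$, this point would have $|b_S|\le1/(144C_2)<1/2$ and a subgradient of norm at most $1/72$. This contradicts Lemma B.3. ∎

On these instances, at $\theta_0=0$, all samples have the same loss, $\nabla_z\mathcal L(0,\xi_i)=0$, and $\|\zeta_0\|=72\varepsilon$. Hence $\ell E_0/\varepsilon^2=O(1)$. Theorems A.1 and B.1 therefore match up to an absolute constant once $\ell\Delta/\varepsilon^2\ge\max\{c_0^{-1},\log(2G\kappa)\}$.
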